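\documentclass[10pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sp}{\mathbf{\Sigma}_{p}}
\newcommand{\Th}{\mathbf{\Theta}}
\newcommand{\done}{\hspace*{\fill}$\Diamond$\medskip}

\begin{document}

\title{A Sharp Multiplicity Condition for Robust Parameter Recovery of LFT Structured Systems at Generic Real Interpolation Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies which values and derivatives of a transfer function matrix determine the parameters of a linear system. The system matrices are a linear fractional transformation of $d$ parameters that range over a compact set. The data are the first $k_1\geq\cdots\geq k_n$ Taylor coefficients at $n$ points that avoid the system eigenvalues, taken along the same directions at every point. The whole transfer function matrix along these directions is assumed to depend injectively on the parameters, with an injective differential. It is proved that almost all real points give unique and Lipschitz stable recovery of all parameter values, for every such system, if and only if $k_{d+1}+\cdots+k_n\geq d$ and the multiplicities are not one of two exceptions. The exceptions are $2d$ simple points, and three double points when $d=2$. Thus $\lceil 3d/2\rceil$ points suffice with first derivatives when $d\neq 2$, and $d+1$ points with sufficiently many derivatives, in place of the $2d+1$ points given by existing general results. It is also shown that the recoverability condition of Zhou and Li for prescribed interpolation data is not sufficient as stated, and an exact replacement is given.
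\end{abstract}

\section{Introduction}

A tangential interpolation is obtained by evaluating a transfer function matrix (TFM), or one of its derivatives, at a point and multiplying the result by a direction vector. Such data underlie interpolatory model reduction \cite{abg}. For a stable linear time invariant system they can be read from steady state responses \cite{astolfi,zhou24}. When a plant model comes from physical laws, its matrices usually depend on a few parameters through a linear fractional transformation (LFT) \cite{zdg}, and the task is to recover these parameters from few interpolations.

For frequency response data, Zhou \cite{zhou22} gave a rank test for unique recovery, assuming that an auxiliary TFM has full normal row rank. Zhou and Li \cite{zl} dropped this assumption and allowed derivatives. Their main result, Theorem 1 of \cite{zl}, states that a certain vector inequality is necessary and sufficient for one parameter value to be recoverable. The inequality contains that unknown value, so it does not say in advance which data should be collected. They also found in simulations that derivatives can be helpful, and left a theoretical account of this as further work.

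On the other hand, there are general counts of the experiments needed to identify $d$ parameters. Sontag \cite{s02} proved that $2d+1$ generic experiments separate all distinguishable parameter pairs of an analytic model, and that $2d$ may not. Alberti, Poletti, Sanna and Santacesaria \cite{apss} extended this to wider model classes and sampling spaces. If a single parameter value is fixed before the experiments are drawn, $d+1$ suffice \cite{s96,ggu,s26}. The closest recent result is that of Alberti, Sanna and Santacesaria \cite{ass}. It gives uniqueness and Lipschitz stability for all values from $n$ experiments when $nr>2d$, where $r$ is a lower bound on certain ranks of derivatives with respect to the experiment variable. An interpolation point on a line is one variable, so here $r\leq 1$. To cover all parameter values at once, these results therefore ask for $2d+1$ points, however many derivatives are recorded.

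This paper determines exactly how far derivatives reduce that number for stable recovery. Suppose that $k_1\geq\cdots\geq k_n$ Taylor coefficients are recorded at $n$ points, along a common set of directions. The decisive quantity is the number of coefficients left after the $d$ largest multiplicities are discarded. If it is at least $d$, then, with two exceptions, data at generic points retain all the information that the TFM along these directions has about the parameters, both globally and to first order (Theorem \ref{th:generic}). This holds for every state dimension and for all parameter values simultaneously. For real points, the same condition is necessary for a guarantee of Lipschitz stable recovery over the class of identifiable systems with injective differential (Theorem \ref{th:main}). One exception is Sontag's case of $2d$ simple points. The other occurs only for two parameters. Before these results, the condition of \cite{zl} is shown not to be sufficient, and is corrected (Theorem \ref{th:fixed}).

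Section II formulates the problem. Section III treats prescribed interpolation data, and Section IV generic points. Section V gives the main equivalence, and Section VI exhibits the two-parameter exception. Section VII lists remaining questions. Appendix I contains the proofs, and Appendix II the other systems used for necessity.

As to notation, ${\bf vec}$ stacks the columns of a matrix, while ${\bf row}$ and ${\bf diag}$ arrange blocks in a row and along a diagonal. The rows of $M_l^{\perp}$ are a basis of the left null space of $M$, and $\otimes$ is the Kronecker product. Norms are Euclidean or Frobenius. The derivative with respect to $\theta$ in the direction $\delta$ is written $\partial_\delta$. The order of a function at a point is its order of vanishing there. A property is generic if it holds outside the zero set of a nonzero polynomial.

\section{Problem Formulation and Preliminaries}

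The model is that of \cite{zl}, with $d\geq1$ denoting the number of parameters. System $\Sp$ is
\[
\dot x=A(\theta)x+B(\theta)u,\qquad y=C(\theta)x+D(\theta)u,\qquad \theta\in\Th\subset\R^d,
\]
where
\begin{equation}\label{lft}
\begin{bmatrix}A(\theta)&B(\theta)\\C(\theta)&D(\theta)\end{bmatrix}
=\begin{bmatrix}A_{xx}&B_{xu}\\C_{yx}&D_{yu}\end{bmatrix}
+\begin{bmatrix}B_{xv}\\D_{yv}\end{bmatrix}
[I-P(\theta)D_{zv}]^{-1}P(\theta)\begin{bmatrix}C_{zx}&D_{zu}\end{bmatrix}
\end{equation}
and $P(\theta)=P_0+\sum_{j=1}^d\theta_jP_j$. All constant matrices are real and known. The TFM is denoted by $H(s,\theta)$.

\begin{Assumption}\label{as}
The set $\Th$ is compact, and $\det[I-P(\theta)D_{zv}]\neq0$ on $\Th$.
\end{Assumption}

This assumption holds throughout. A matrix pair $(\Xi,\Pi)$ is called \emph{admissible} if $\Xi$ has no eigenvalue in common with any $A(\theta)$, $\theta\in\Th$. The equations
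\begin{equation}\label{rtim}
A(\theta)X+B(\theta)\Pi=X\Xi,\qquad \Gamma=C(\theta)X+D(\theta)\Pi
\end{equation}
then have a unique solution $X(\theta),\Gamma(\theta)$. As in \cite{zl}, $\Gamma(\theta)$ is called the right tangential interpolation matrix (RTIM).

\begin{Definition}
A value $\theta\in\Th$ is \emph{recoverable} if no other element of $\Th$ has the same RTIM. The parameters are \emph{robustly recoverable} if there is a finite $L$ such that
\begin{equation}\label{lip}
\|\theta-\overline\theta\|\leq L\,\|\Gamma(\theta)-\Gamma(\overline\theta)\|\qquad\text{for all }\theta,\overline\theta\in\Th.
\end{equation}
\end{Definition}

A \emph{pattern} is a tuple of integers $k=(k_1,\ldots,k_n)$ with $k_1\geq\cdots\geq k_n\geq1$. Fix a real direction matrix $\Pi_0$ with $\nu$ columns, and put $H_0(s,\theta)=H(s,\theta)\Pi_0$. One column gives a single tangential direction, and $\Pi_0=I$ gives the whole TFM. For distinct points $\lambda=(\lambda_1,\ldots,\lambda_n)\in\C^n$, let
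\begin{equation}\label{pair}
\Xi={\bf diag}\{J_{k_i}(\lambda_i)\otimes I_\nu|_{i=1}^n\},\qquad
\Pi={\bf row}\{[1\;\;0_{1\times(k_i-1)}]\otimes\Pi_0|_{i=1}^n\},
\end{equation}
where $J_{k_i}(\lambda_i)$ is the upper Jordan block of size $k_i$. The tuple $\lambda$ is called admissible if this pair is. Solving (\ref{rtim}) one block column at a time shows that its RTIM $\Gamma_\lambda(\theta)$ consists of the blocks
\begin{equation}\label{taylor}
\frac{1}{h!}\frac{\partial^hH_0}{\partial s^h}(\lambda_i,\theta),\qquad 0\leq h<k_i,\quad 1\leq i\leq n.
\end{equation}

\begin{Definition}
System $\Sp$ is \emph{identifiable} along $\Pi_0$ if $\theta\mapsto H_0(\cdot,\theta)$ is injective on $\Th$. It is \emph{regularly identifiable} along $\Pi_0$ if, in addition, $\partial_\delta H_0(\cdot,\theta)\not\equiv0$ for all $\theta\in\Th$ and all nonzero $\delta\in\R^d$.
\end{Definition}

The first property is necessary for (\ref{lip}) to hold with $\Gamma=\Gamma_\lambda$, and so is the second at interior points of $\Th$.

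\medskip\noindent{\bf Problem.} {\it Characterize recoverability at a prescribed pair $(\Xi,\Pi)$. Then find all patterns for which almost every admissible real $\lambda$ gives robust recoverability, whichever regularly identifiable system with $d$ parameters is given.}\medskip

Two classical facts are needed.

\begin{Lemma}\label{le:wr}
Let $T$ be an $r$-dimensional complex space of rational functions of $s$, and let $h_1,\ldots,h_p$ be nonnegative integers. For generic $(z_1,\ldots,z_p)\in\C^p$, the elements of $T$ of order at least $h_i$ at each $z_i$ form a space of dimension $\max\{0,r-\sum_i h_i\}$.
\end{Lemma}

Indeed, the Wronskian of a basis is not identically zero. At a generic point the first $r$ Taylor coefficients are therefore coordinates on $T$. Choosing the points one after another gives one tuple at which the conditions have maximal rank, and maximal rank is then generic.

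\begin{Lemma}\label{le:sel}
Let $Y\subset\C^N\times\C^n$ be defined by polynomial equations and inequations. If its projection to $\C^n$ lies in no proper algebraic subset, then there are a nonempty open set $\Omega\subset\C^n$ and a holomorphic map $\sigma:\Omega\to\C^N$ with $(\sigma(\lambda),\lambda)\in Y$ for all $\lambda\in\Omega$.
\end{Lemma}

Indeed, $Y$ is a finite union of smooth irreducible locally closed sets, and one of them has a dense projection. In characteristic zero this projection is a submersion somewhere \cite[Lemma III.10.5]{hart}, and there it has a local section.

\section{Recoverability at a Prescribed Matrix Pair}

Let $(\Xi,\Pi)$ be any real admissible pair. Define the linear space
\[
\mathcal N=\{(X,V):\ A_{xx}X+B_{xv}V=X\Xi,\ \ C_{yx}X+D_{yv}V=0\},
\]
which does not depend on $\theta$. Let $(X_\phi,V_\phi)$ be its element with coordinate vector $\phi$ in a fixed basis. For $\theta\in\Th$, put
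\begin{align*}
Z(\theta)&=[I-D_{zv}P(\theta)]^{-1}[C_{zx}X(\theta)+D_{zu}\Pi],&
Z_\phi&=C_{zx}X_\phi+D_{zv}V_\phi,\\
M(\phi)&={\bf row}\{{\bf vec}(P_j[Z(\theta)+Z_\phi])|_{j=1}^d\},&
\psi(\phi)&={\bf vec}(V_\phi-P(\theta)Z_\phi).
\end{align*}

\begin{Theorem}\label{th:fixed}
A value $\theta\in\Th$ is recoverable at a real admissible pair $(\Xi,\Pi)$ if and only if $M(\phi)\delta\neq\psi(\phi)$ for every $\phi$ and every $\delta\neq0$ with $\theta+\delta\in\Th$. In particular, it is recoverable if $M(0)$ has full column rank and
\begin{equation}\label{ineq}
M(\phi)_l^\perp\,\psi(\phi)\neq0\qquad\text{for all }\phi\neq0.
\end{equation}
\end{Theorem}

The proof, in Appendix I, follows the subtraction argument of \cite{zl}. Up to the sign of $\phi$, the condition of \cite[Theorem 1]{zl} is (\ref{ineq}) restricted to the subspace of $\mathcal N$ on which $X=0$. That restriction overlooks competing values $\overline\theta$ with $X(\overline\theta)\neq X(\theta)$, as the following example shows.

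Take $\Th=[-1,1]^2$, $\Xi=0$, $\Pi=1$, and
\[
A_{xx}={\bf diag}\{-1,-2\},\quad B_{xv}=[I_2\;\;0_{2\times1}],\quad C_{yx}=[1\;\;1],\quad D_{zu}=1,\quad P(\theta)=[\theta_1\;\;\theta_2\;\;0]^T,
\]
with the other matrices in (\ref{lft}) zero. The system is well posed, $P_1$ and $P_2$ are independent, and (\ref{rtim}) is solvable, so the hypotheses of \cite[Theorem 1]{zl} hold. With $e_1,e_2,e_3$ the unit vectors of $\R^3$, the condition there reads $[e_1\;e_2]_l^\perp e_3\phi=\phi\neq0$, and is satisfied. However, $\Gamma(\theta)=\theta_1+\theta_2/2$, so no interior point of $\Th$ is recoverable.

\section{Recoverability at Generic Interpolation Points}

Theorem \ref{th:fixed} still has to be checked separately for each system and each parameter value. The next condition involves only $d$ and the pattern. Put
\[
\tau=k_{d+1}+\cdots+k_n,
\]
with $\tau=0$ if $n\leq d$. Two patterns are called \emph{exceptional}:
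\begin{itemize}
\item[(E1)] $n=2d$ and $k=(1,\ldots,1)$;
\item[(E2)] $d=2$ and $k=(2,2,2)$.
\end{itemize}

\medskip\noindent{\bf Condition (C).} {\it $\tau\geq d$, and the pattern is not exceptional.}\medskip

\begin{Theorem}\label{th:generic}
Assume Condition (C). For every System $\Sp$ with $d$ parameters and every $\Pi_0$, there is a nonzero polynomial $q$ on $\C^n$ with the following property. If $\lambda$ is admissible and $q(\lambda)\neq0$, then for all $\theta,\overline\theta\in\Th$ and $\delta\in\R^d$:
\begin{itemize}
\item[(i)] $\Gamma_\lambda(\theta)=\Gamma_\lambda(\overline\theta)$ implies $H_0(\cdot,\theta)\equiv H_0(\cdot,\overline\theta)$;
\item[(ii)] $\partial_\delta\Gamma_\lambda(\theta)=0$ implies $\partial_\delta H_0(\cdot,\theta)\equiv0$.
\end{itemize}
In particular, if the system is identifiable along $\Pi_0$, then every value in $\Th$ is recoverable at every such $\lambda$.
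\end{Theorem}

A nonzero polynomial vanishes only on a null subset of any real subspace that spans $\C^n$ over $\C$. The theorem therefore applies to almost all admissible real points. It applies equally to almost all admissible points $\lambda_i={\rm j}\omega_i$ on the imaginary axis, whose conjugates are then not counted in $n$. It also applies to freely chosen conjugate pairs $\sigma\pm{\rm j}\omega$, each of which counts as two points.

The proof is in Appendix I. If (i) failed, two parameter vectors with equal data would move holomorphically with $\lambda$. Differentiation along this family lowers the order of contact of the two transfer functions by only one. This is the idea behind Terracini's lemma, and together with Lemma \ref{le:wr} it settles the case $\tau>d$. When $\tau=d$, Lie brackets reduce the question to double points. The last step combines a rigidity argument in the spirit of the trisecant lemma \cite{acgh} with Lie's notion of a contact transformation.

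\section{Robustness of Parameter Recovery}

The main result is that Condition (C) is exactly what a guarantee of robust recovery requires.

\begin{Theorem}\label{th:main}
For $d\geq1$ and a pattern $k$, the following statements are equivalent.
\begin{itemize}
\item[(a)] For every System $\Sp$ with $d$ parameters that satisfies Assumption \ref{as}, and every $\Pi_0$ along which it is regularly identifiable, the parameters are robustly recoverable from $\Gamma_\lambda$ for almost every admissible $\lambda\in\R^n$.
\item[(b)] Condition (C) holds.
\end{itemize}
If (b) fails, there is a regularly identifiable single-input single-output system, stable on a box $\Th$, for which (\ref{lip}) fails on a nonempty open set of admissible $\lambda\in\R^n$. If $n\leq d$ or the pattern is exceptional, the system can be chosen so that $\Gamma_\lambda$ is not even injective on $\Th$ for these $\lambda$.
\end{Theorem}

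The proof is in Appendix I. The robustness analysis in \cite[Section V]{zl} is a first order one at a single parameter value, whereas (\ref{lip}) covers all values and errors of any size. Specifically, if $\widehat\Gamma$ is an estimate of $\Gamma_\lambda(\theta)$ and $\widehat\theta$ minimizes $\|\Gamma_\lambda(\cdot)-\widehat\Gamma\|$ over $\Th$, the triangle inequality gives
\[
\|\widehat\theta-\theta\|\leq 2L\,\|\widehat\Gamma-\Gamma_\lambda(\theta)\|.
\]

For equal multiplicities, the theorem gives an exact number of points.

\begin{Corollary}\label{co}
Suppose that the value and the first $m-1$ derivatives are recorded at each point. The least $n$ for which statement (a) holds is
\[
n(d,m)=\begin{cases}2d+1,&m=1,\\4,&m=d=2,\\d+\lceil d/m\rceil,&\text{otherwise.}\end{cases}
\]
If $m=1$ or $m\geq d$, this is also the least $n$ that guarantees injectivity of $\Gamma_\lambda$, for almost every admissible real $\lambda$, over all identifiable systems with $d$ parameters.
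\end{Corollary}

For instance, ten parameters need $21$ points with values only, $15$ with first derivatives, $14$ with two derivatives, and $11$ with nine. No number of derivatives makes ten points sufficient for every system. The saving concerns distinct points, since every pattern satisfying Condition (C) has $\sum_i k_i\geq2d+1$.

\section{Numerical Example}

This section constructs a system responsible for the exception (E2). All computations are exact. Let $\Th=[-2,2]\times[-\frac14,\frac14]$, $\Pi_0=1$, and
\[
H(s,\theta)=\frac{g(s,\theta)}{(s+1)^2},\qquad g=\theta_1-\frac{b^2}{c},
\]
where
\[
b=s^2+\theta_1s+12+\theta_2,\qquad c=(6+\theta_1)s^2+(1+2\theta_2)s+5+\theta_1^2 .
\]
The function $H$ is proper, and it is stable because $c$ has positive coefficients on $\Th$. Its realization in the form (\ref{lft}) is explained in Appendix II. As $s\to\infty$,
\[
g=-\frac{s^2}{6+\theta_1}+\left(\frac{1+2\theta_2}{(6+\theta_1)^2}-\frac{2\theta_1}{6+\theta_1}\right)s+O(1).
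\]
These two coefficients determine $\theta_1$ and then $\theta_2$, and their Jacobian is triangular and invertible. The system is therefore regularly identifiable.

For a real number $\eta$, put $t=\eta^2-2\theta_1$ and $\overline\theta=(\theta_1+t,\ \theta_2+t\eta)$. Then $\overline\theta_1^2-\theta_1^2=t\eta^2$, so the polynomials belonging to $\overline\theta$ are $\overline b=b+t(s+\eta)$ and $\overline c=c+t(s+\eta)^2$. Thus $g$ is a Schur complement of a symmetric matrix that undergoes a rank one update. Expanding gives the familiar identity for such updates,
\begin{equation}\label{square}
g(s,\overline\theta)-g(s,\theta)=\frac{t\,p(s)^2}{c\,\overline c},
\end{equation}
where
\[
p=c-(s+\eta)b=-s^3+(6-\eta)s^2+(\theta_2-\eta\theta_1-11)s+5+\theta_1^2-12\eta-\eta\theta_2 .
\]
At $(\eta,\theta_1,\theta_2)=(0,1,0)$ one has $\overline\theta=(-1,0)$ and $p=-(s-1)(s-2)(s-3)$. The two parameter vectors $(\pm1,0)$ share the following data.
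\[
\begin{array}{c|ccc}
s&1&2&3\\\hline
g&-13&-8&-7\\
\partial g/\partial s&9&9/4&1/9
\end{array}
\]

This coincidence persists when the points move. At $(0,1,0)$, the Jacobian of the three lower coefficients of $p$ with respect to $(\eta,\theta_2,\theta_1)$ is triangular with diagonal $-1,1,2$. By the inverse function theorem, every real $\lambda$ near $(1,2,3)$ is the root triple of $p$ for some $(\eta,\theta_1,\theta_2)$ near $(0,1,0)$. The corresponding $\theta$ and $\overline\theta$ are distinct elements of $\Th$, and (\ref{square}) gives $\Gamma_\lambda(\theta)=\Gamma_\lambda(\overline\theta)$ for $k=(2,2,2)$.

By Theorem \ref{th:main}, one more derivative at one point removes the ambiguity for almost all $\lambda$. For $d=2$, the minimal patterns satisfying Condition (C) are $(1,1,1,1,1)$, $(2,1,1,1)$ and $(3,2,2)$.

\section{Concluding Remarks}

For regularly identifiable LFT systems with a common set of interpolation directions, the patterns that guarantee robust recovery at almost all admissible real points have been determined completely. The recoverability condition of \cite{zl} for a prescribed pair has also been corrected.

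Several questions remain. For uniqueness without robustness, Condition (C) is sufficient, but failure has been shown only for $n\leq d$ and for the exceptional patterns and the data they contain. In particular, the least number of points for uniqueness alone is not determined here when $1<m<d$. Necessity has been proved for real points only. Finally, no bound on the constant $L$ is given, so the gain in accuracy observed in the simulations of \cite{zl} is not quantified.

\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix I: Proofs of the Technical Results}

\noindent\textbf{Proof of Theorem \ref{th:fixed}:}
For $\theta\in\Th$, consider
\[
X\Xi=A_{xx}X+B_{xu}\Pi+B_{xv}V,\qquad Z=C_{zx}X+D_{zu}\Pi+D_{zv}V,\qquad V=P(\theta)Z .
\]
Eliminating $V$ and $Z$ gives the first equation of (\ref{rtim}). The unique solution $(X,Z,V)$ is therefore $(X(\theta),Z(\theta),P(\theta)Z(\theta))$, and $\Gamma(\theta)=C_{yx}X+D_{yu}\Pi+D_{yv}V$.

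A triple satisfies the first two equations and gives this same $\Gamma$ if and only if it equals
\[
(X(\theta)+X_\phi,\ Z(\theta)+Z_\phi,\ P(\theta)Z(\theta)+V_\phi)
\]
for some $\phi$. Such a triple satisfies the third equation with the parameter $\theta+\delta$ if and only if
\[
V_\phi-P(\theta)Z_\phi=\sum_{j=1}^d\delta_jP_j[Z(\theta)+Z_\phi].
\]
Hence, for $\theta+\delta\in\Th$, the equality $\Gamma(\theta+\delta)=\Gamma(\theta)$ holds if and only if $M(\phi)\delta=\psi(\phi)$ for some $\phi$. Condition (\ref{ineq}) excludes this for $\phi\neq0$. For $\phi=0$, full column rank of $M(0)$ forces $\delta=0$. \done

The next lemma is used in the last step of the proof of Theorem \ref{th:generic}.

\begin{Lemma}\label{le:rigid}
Let $f(s,\theta)$ be a rational function on $\C\times\C^d$, and write $f_j=\partial f/\partial\theta_j$. Let $\theta(\lambda)$ be holomorphic on a nonempty open set $\Omega\subset\C^n$, $n\geq3$. Assume that throughout $\Omega$:
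\begin{itemize}
\item the functions $f_1(\cdot,\theta(\lambda)),\ldots,f_d(\cdot,\theta(\lambda))$ are linearly independent;
\item for $i=1,2,3$, the map $\lambda\mapsto(\lambda_i,\theta(\lambda))$ is a submersion into the domain of $f$;
\item the three vectors $\nabla_\theta f(\lambda_i,\theta(\lambda))$, $i=1,2,3$, are nonzero and proportional.
\end{itemize}
Then $d\leq3$.
\end{Lemma}

\noindent\textbf{Proof:}
Suppose that $d\geq4$. L\"uroth's theorem \cite{vdw} states that, for any field $\mathbb F$, every field $\mathbb E$ with $\mathbb F\subsetneq\mathbb E\subset\mathbb F(s)$ has the form $\mathbb F(\rho)$. Apply it with $\mathbb F=\C(\theta)$ to the field generated by the ratios $f_j/f_1$. Then the ratios are rational functions of $(\theta,\rho)$, and $\rho$ is a rational function of $\theta$ and the ratios. Write $\rho=a/b$ with coprime $a,b\in\C(\theta)[s]$, let $N$ be the larger of their degrees, and put
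\begin{equation}\label{pencil}
p_{s,\theta}(t)=b(s,\theta)\,a(t,\theta)-a(s,\theta)\,b(t,\theta).
\end{equation}
For generic $(s,\theta)$, this polynomial has $N$ simple roots $t_1=s,t_2,\ldots,t_N$, which form the fiber of $\rho(\cdot,\theta)$ through $s$. They are locally holomorphic in $(s,\theta)$. A generic fiber avoids the finitely many points where the above rational expressions are undefined or $f_1$ vanishes. Hence
\begin{equation}\label{prop}
\nabla_\theta f(t_l,\theta)=\kappa_l\,\nabla_\theta f(s,\theta),\qquad l=1,\ldots,N,
\end{equation}
with nonvanishing holomorphic functions $\kappa_l$. By Lemma \ref{le:wr}, the $\theta$-gradients of $f$, $\partial_sf$ and $\partial_s^2f$ are also generically independent.

By the submersion hypothesis, $\Omega$ can be shrunk so that $\lambda_1,\lambda_2,\lambda_3$ are distinct and the three points $(\lambda_i,\theta(\lambda))$ are generic in these senses. The ratios $f_j/f_1$ agree at these points, and so does $\rho$. After a further shrinking and relabeling, $\lambda_i=t_i(\lambda_1,\theta(\lambda))$ for $i=1,2,3$. Fix one $\lambda\in\Omega$ and put $(s_0,\theta^0)=(\lambda_1,\theta(\lambda))$. Since $\lambda_1,\lambda_2,\lambda_3$ are independent coordinates, the map $(s,\theta)\mapsto(t_1,\ldots,t_N)$ has rank at least $3$ at $(s_0,\theta^0)$.

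Near this point, set $y_l=f(t_l,\theta)$ and $z_l=(\partial_sf)(t_l,\theta)$, and write $y=y_1$, $z=z_1$. The map $\pi(s,\theta)=(s,y,z)$ is a submersion. The one-forms
\[
\alpha_l={\rm d}y_l-z_l\,{\rm d}t_l=\sum_j f_j(t_l,\theta)\,{\rm d}\theta_j
\]
satisfy $\alpha_l=\kappa_l\alpha_1$ by (\ref{prop}). Therefore $\alpha_l\wedge{\rm d}\alpha_l=\kappa_l^2\,\alpha_1\wedge{\rm d}\alpha_1$, that is,
\[
{\rm d}y_l\wedge{\rm d}t_l\wedge{\rm d}z_l=\kappa_l^2\,{\rm d}y\wedge{\rm d}s\wedge{\rm d}z\neq0 .
\]
Thus ${\rm d}t_l$ lies in the span of ${\rm d}s,{\rm d}y,{\rm d}z$, and each $t_l$ is locally a function of $\pi$. In the projective space of polynomials of degree at most $N$, it follows that
\[
[p_{s,\theta}]=\Phi(\pi(s,\theta))
\]
for a holomorphic map $\Phi$ defined near $\pi(s_0,\theta^0)\in\C^3$. Simple roots are local coordinates on this projective space, so $\Phi$ has rank $3$. It may thus be taken to be an injective immersion.

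Since $d\geq4$, there is a smooth curve of parameters through $\theta^0$ along which $f$, $\partial_sf$ and $\partial_s^2f$ keep their values at $s_0$. For $\theta$ on this curve, the paths $s\mapsto\Phi(\pi(s,\theta))$ have the same position and the same nonzero velocity at $s_0$. By (\ref{pencil}), each path lies in a projective line, namely the one spanned by $a(\cdot,\theta)$ and $b(\cdot,\theta)$. A line is determined by a point and a direction, so all these paths locally parametrize the same line.

Consequently, for $s$ near $s_0$ there is $s'$ near $s_0$ with $\Phi(\pi(s,\theta))=\Phi(\pi(s',\theta^0))$. Injectivity of $\Phi$ gives $s'=s$ and $f(s,\theta)=f(s,\theta^0)$. So $f(\cdot,\theta)$ does not change along the parameter curve. This contradicts the independence of the $f_j(\cdot,\theta^0)$. \done

\noindent\textbf{Proof of Theorem \ref{th:generic}:}
By (\ref{taylor}), it suffices to treat one scalar entry $f(s,\theta)$ of $H_0$, and then to multiply the finitely many polynomials obtained. Complex parameters are allowed, subject to the invertibility of $I-P(\theta)D_{zv}$ and of each $\lambda_iI-A(\theta)$. A violation of (i) or (ii) is described by polynomial equations and inequations, after adding as a variable a point $s$ at which the relevant function is nonzero. By Lemma \ref{le:sel}, it is enough to exclude violations that depend holomorphically on $\lambda$ in an open set $\Omega\subset\C^n$. This set will be shrunk finitely many times.

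Put $e=n-d$, which is positive because $\tau\geq d$. For every set $S$ of at least $e$ indices,
\begin{equation}\label{tail}
\sum_{i\in S}k_i\geq\tau+|S|-e\geq d .
\end{equation}
Write $\lambda_S=(\lambda_i)_{i\in S}$.

\medskip\noindent\emph{Part (ii).}
Suppose that $\partial_{\delta(\lambda)}f(\cdot,\theta(\lambda))$ is nonzero and has order at least $k_i$ at each $\lambda_i$. Shrink $\Omega$ so that the map $\theta(\lambda)$ has constant rank. Its level sets are manifolds of dimension at least $e$. On one of them, $\lambda_S$ covers an open subset of $\C^e$ for some $S$ with $|S|=e$. The span of the functions $f_j(\cdot,\theta)$ is fixed on this level set and has dimension at most $d$. By Lemma \ref{le:wr} and (\ref{tail}), for generic $\lambda_S$ it has no nonzero element of order at least $k_i$ at each $\lambda_i$, $i\in S$. This is a contradiction.

\medskip\noindent\emph{Part (i).}
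Suppose that
\[
F=f(\cdot,\theta(\lambda)),\qquad G=f(\cdot,\overline\theta(\lambda)),\qquad \Delta=F-G\not\equiv0,
\]
and that $\Delta$ has order at least $k_i$ at each $\lambda_i$. After shrinking $\Omega$, the exact orders $\mu_i\geq k_i$ are constant. Thus $\Delta=c_i(s-\lambda_i)^{\mu_i}+\cdots$ with nonvanishing holomorphic $c_i(\lambda)$.

Holomorphic vector fields $u=\sum_iu^i\,\partial/\partial\lambda_i$ act on these functions with $s$ held fixed. For $p\leq\mu_i$, the product rule gives
\begin{equation}\label{lead}
u_1\cdots u_p\Delta=(-1)^p\frac{\mu_i!}{(\mu_i-p)!}\,c_i\,u_1^i\cdots u_p^i\,(s-\lambda_i)^{\mu_i-p}+O\big((s-\lambda_i)^{\mu_i-p+1}\big).
\end{equation}
In particular, at each $\lambda$ the linear map $u\mapsto u\Delta$ is injective on $\C^n$.

Shrink $\Omega$ so that $\theta(\lambda)$ and $\overline\theta(\lambda)$ have constant rank. Let $K$ and $K'$ be the kernels of their differentials, and call the connected components of their level sets $K$-leaves and $K'$-leaves. Both kernels have dimension at least $e$. For $v\in K$ and $v'\in K'$,
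\begin{equation}\label{kk}
vF=0,\qquad v'G=0,\qquad v'F=v'\Delta,\qquad vG=-v\Delta .
\end{equation}
Hence $K\cap K'=0$. Put $T=\{uF:u\in\C^n\}$ and $T'=\{uG:u\in\C^n\}$. By the constant rank theorem, $T$ is constant along each $K$-leaf and has dimension at most $n-\dim K$. The same holds for $T'$ and $K'$.

Call $S$ a \emph{base} of $K$ if the coordinate projection $K\to\C^S$ is bijective, and likewise for $K'$. Shrink $\Omega$ so that the bases are the same at all its points. For a base $S$ of $K$, the entries of $\lambda_S$ are local coordinates on every $K$-leaf.

\medskip\noindent\emph{Step 1: a dimension count.}
By (\ref{lead}) and (\ref{kk}), the subspace $K'F=\{v'F:v'\in K'\}$ of $T$ has dimension $\dim K'>0$, and its elements have order at least $\mu_i-1$ at every $\lambda_i$. Let $S$ be a base of $K$. Move along a $K$-leaf until $\lambda_S$ is generic for the fixed space $T$. Lemma \ref{le:wr} and (\ref{tail}) then give
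\[
e\leq\dim K'\leq\dim T-\sum_{i\in S}(\mu_i-1)\leq n-\sum_{i\in S}\mu_i\leq n-\tau-(|S|-e)\leq e .
\]
If $\tau>d$, this is already a contradiction. Otherwise equality holds everywhere. Using the symmetry between $F$ and $G$,
\[
\tau=d,\qquad \dim K=\dim K'=e,\qquad\dim T=\dim T'=d,
\]
and $\sum_{i\in S}\mu_i=d$ for every base $S$ of $K$ or of $K'$.

\medskip\noindent\emph{Step 2: the orders on bases.}
Since $K\cap K'=0$, vector space bases of $K$ and $K'$ together form an $n\times2e$ matrix with a nonzero minor of size $2e$. Laplace expansion of this minor gives a base $S$ of $K$ and a base $S'$ of $K'$ that are disjoint. Fix them from now on.

By (\ref{tail}), both sets minimize $\sum\mu_i$ among sets of $e$ indices. So no index outside either set has a smaller $\mu_i$ than an index inside it. As they are disjoint, $\mu_i$ takes a common value $m$ on $S\cup S'$, and $\mu_i\geq m$ for all $i$. Hence $d=me$, and every index belonging to any base has $\mu_i=m$.

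If $m=1$, then $n=2d$ and $S\cup S'$ contains all indices. This is the excluded pattern (E1). Thus $m\geq2$.

For $0\leq h\leq m$, let $T_h$ consist of the elements of $T$ of order at least $h$ at each $\lambda_j$, $j\in S$. By Lemma \ref{le:wr}, $\Omega$ can be shrunk so that $\dim T_h=(m-h)e$. Comparing dimensions gives
\begin{equation}\label{top}
T_{m-1}=K'F .
\end{equation}

\medskip\noindent\emph{Step 3: the same points move on both kinds of leaves.}
Let $\ell_i$ and $\ell_i'$ be the restrictions of the coordinate $u\mapsto u^i$ to $K$ and $K'$. Since $\ell_i\neq0$ exactly when $i$ belongs to a base of $K$, each $\ell_i$ vanishes either everywhere or nowhere on $\Omega$, and likewise each $\ell_i'$. The claim is that $\ell_i=0$ if and only if $\ell_i'=0$.

Suppose $\ell_i=0$. Then $\lambda_i$ is constant along each $K$-leaf, and so is the space $\widetilde T=\{g\in T:g(\lambda_i)=0\}$. This space contains $K'F$, because $\mu_i\geq2$. Lemma \ref{le:wr} applied to $\widetilde T$ gives $e\leq\dim\widetilde T-(m-1)e$, so $\widetilde T=T$. Thus $uF$ vanishes at $\lambda_i$ for every $u$. By (\ref{lead}) so does $u\Delta$, and hence so does $uG$. Therefore $\lambda_i$ is one of the finitely many common zeros of $T'$. Since $T'$ is constant along $K'$-leaves, $\lambda_i$ is too, which means $\ell_i'=0$. The converse is symmetric.

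Call $i$ \emph{active} if $\ell_i$ and $\ell_i'$ are nonzero. All indices of $S$ are active, and every active index has $\mu_i=m$. If $i$ is not active, the $i$th component vanishes for all vector fields in $K+K'$, and hence for their brackets.

\medskip\noindent\emph{Step 4: first brackets.}
For vector fields $v$ in $K$ and $v'$ in $K'$, (\ref{kk}) gives $[v,v']F=vv'\Delta$. By (\ref{lead}), this element of $T$ has order at least $m-2$ at every $\lambda_i$. At an active index,
\begin{equation}\label{levi}
[v,v']F=m(m-1)\,c_i\,\ell_i(v)\,\ell_i'(v')\,(s-\lambda_i)^{m-2}+\cdots .
\end{equation}
Let $(v_j)_{j\in S}$ be the frame of $K$ dual to $(\ell_j)_{j\in S}$. Locally choose $v_j'$ in $K'$ with $\ell_j'(v_j')\neq0$, and put $w_j=[v_j,v_j']$. By (\ref{levi}), the $e$ functions $w_jF$ lie in $T_{m-2}$ and are independent modulo $T_{m-1}$. Together with (\ref{top}), this gives
\begin{equation}\label{second}
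T_{m-2}=K'F+{\rm span}\{w_jF:j\in S\}.
\end{equation}
Consequently every element of $T_{m-2}$ has order at least $m-2$ at all $n$ points, including those not indexed by $S$.

\medskip\noindent\emph{Step 5: $m\geq3$ is impossible.}
Take a nonvanishing vector field $u_2$ in $K'$. Since $S$ is a base of $K$, there is a vector field $u_1$ in $K$ such that $u=u_1+u_2$ has $u^j=0$ for all $j\in S$. Moreover $u\neq0$, because $K\cap K'=0$. For $w=[v,v']$ as in Step 4,
\[
[u,w]F=u(wF)-w(uF)=uvv'\Delta-wu_2\Delta .
\]
The last term has order at least $m-2$ at every $\lambda_i$. So at an active index, $[u,w]F$ has order at least $m-3$, and its coefficient of $(s-\lambda_i)^{m-3}$ is
\[
-m(m-1)(m-2)\,c_i\,u^i\,\ell_i(v)\,\ell_i'(v').
\]
This vanishes for $i\in S$, so $[u,w]F\in T_{m-2}$. By the conclusion of Step 4, it then vanishes for every active $i$. As $v$ and $v'$ are arbitrary, $u^i=0$ for every active $i$. The other components of $u$ vanish by Step 3. This contradicts $u\neq0$.

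\medskip\noindent\emph{Step 6: $m=2$ is impossible.}
Now $d=2e$, $n=3e$ and $T_{m-2}=T$. The kernel of $u\mapsto uF$ has dimension $n-d=e$, so it equals $K$. Thus (\ref{second}) shows that $K$, $K'$ and the $w_j$ span $\C^n$. By Step 3, every index is active, so all $\mu_i=2$. Since $k_i\leq2$ and $\tau=2e$, all $k_i$ equal $2$. The case $e=1$ is the excluded pattern (E2). Hence $d\geq4$.

Let $\omega_i$ be the functional on $T$ given by evaluation at $\lambda_i$. By (\ref{top}), the common kernel of the $\omega_j$, $j\in S$, is $K'F$, on which every $\omega_i$ vanishes. So $\omega_i=\sum_{j\in S}\beta_{ij}\omega_j$ with unique holomorphic coefficients $\beta_{ij}$. Applying this to $[v_j,v']F$ for arbitrary $v'$, and using (\ref{levi}), gives
\begin{equation}\label{beta}
c_i\,\ell_i(v_j)\,\ell_i'=\beta_{ij}\,c_j\,\ell_j'\qquad(1\leq i\leq n,\ j\in S).
\end{equation}
For each $i$, some $\ell_i(v_j)$ is nonzero, so $\ell_i'$ is a multiple of some $\ell_j'$ with $j\in S$. The $\ell_i'$ span the dual of $K'$. Therefore the $e$ functionals $\ell_j'$, $j\in S$, span it too, and are independent. Now (\ref{beta}) shows that, for each $i$, exactly one $\beta_{ij}$ is nonzero.

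The $3e$ nonzero functionals $\omega_i$ thus fall into $e$ proportionality classes, and some class has at least three members. After shrinking $\Omega$ and relabeling, $\omega_1,\omega_2,\omega_3$ are proportional throughout $\Omega$.

The map $\theta(\lambda)$ has rank $n-e=d$. Hence the functions $f_j(\cdot,\theta(\lambda))$ span $T$, and they are independent because $\dim T=d$. In this basis, $\omega_i$ is represented by $\nabla_\theta f(\lambda_i,\theta(\lambda))$. Finally, $\lambda\mapsto(\lambda_i,\theta(\lambda))$ is a submersion because $\ell_i\neq0$. Lemma \ref{le:rigid} gives $d\leq3$, a contradiction. \done

\noindent\textbf{Proof of Theorem \ref{th:main}:}
Assume (b), and take a regularly identifiable system. By Theorem \ref{th:generic}, for almost every admissible real $\lambda$, the map $\Gamma_\lambda$ is injective on $\Th$ and has an injective differential at each point of $\Th$. It is smooth on a neighborhood of $\Th$.

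If (\ref{lip}) failed, there would be $\theta^p\neq\overline\theta^p$ in $\Th$ with
\[
\|\Gamma_\lambda(\theta^p)-\Gamma_\lambda(\overline\theta^p)\|\big/\|\theta^p-\overline\theta^p\|\to0 .
\]
By compactness, pass to a subsequence along which both sequences converge and their normalized difference tends to a unit vector $\delta$. Injectivity forces a common limit $\theta$. Continuous differentiability then gives $\partial_\delta\Gamma_\lambda(\theta)=0$, a contradiction. This proves (a).

If (b) fails, then $\tau<d$ or the pattern is exceptional. Section VI supplies the required system for (E2), and Appendix II does so for the other two cases. These systems are stable and the points used are positive and distinct, so the points are admissible. \done

\noindent\textbf{Proof of Corollary \ref{co}:}
Here $\tau=m\max\{0,n-d\}$, so $\tau\geq d$ means $n\geq d+\lceil d/m\rceil$. The exceptional patterns add one point when $m=1$ or $m=d=2$.

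With $n(d,m)$ points, injectivity for identifiable systems follows from Theorem \ref{th:generic}(i). If $m=1$ or $m\geq d$, the pattern with $n(d,m)-1$ points either has $d$ points or is exceptional. Injectivity then fails on an open set by Theorem \ref{th:main}, and deleting points preserves the failure. \done

\section*{Appendix II: Systems for the Necessity of the Condition}

In every case $\Pi_0=1$. Each transfer function below, and that of Section VI, is realized in controllable canonical form with the displayed denominator. The matrix entries are then polynomials in $\theta$, or in $\theta$ and $1/(6+\theta_1)$ for Section VI. Sums, products and block arrays of well posed LFTs are well posed LFTs \cite[Chapter 10]{zdg}. So each system has the form (\ref{lft}) and satisfies Assumption \ref{as}.

\medskip\noindent\emph{The case $\tau<d$.}
The system has $d$ movable zeros, as in \cite[Example 2.7]{s26}, but here they are multiple. Let $\Th=[-1,1]^d$, $r=k_1+1$, and
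\[
H(s,\theta)=(2+\theta_1)\prod_{j=1}^d\left(\frac{s-z_j}{s+1}\right)^{r},\qquad z_1=1+\theta_1^2,\qquad z_j=3j+\theta_j\ \ (j\geq2).
\]
The value at infinity determines $\theta_1$. The zeros lie in disjoint intervals and determine the other parameters. Moreover,
\[
\frac{\partial_\delta H}{H}=\frac{\delta_1}{2+\theta_1}-\frac{2r\theta_1\delta_1}{s-z_1}-\sum_{j=2}^d\frac{r\delta_j}{s-z_j}
\]
vanishes identically only for $\delta=0$. The system is thus regularly identifiable.

Take any $\lambda$ with $1<\lambda_1<2$ and $|\lambda_i-3i|<1$ for $2\leq i\leq n$. There is an interior point $\theta$ of $\Th$ with $\theta_1>0$ and $z_j=\lambda_j$ for $j\leq\min\{n,d\}$. At these interpolation points, every $\partial_\delta H$ has order at least $r-1=k_1$. The remaining points impose only $\tau<d$ real linear conditions on $\delta$. Hence $\partial_\delta\Gamma_\lambda(\theta)=0$ for some $\delta\neq0$, and (\ref{lip}) fails for $\overline\theta=\theta+t\delta$ as $t\to0$.

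If $n\leq d$, then $\Gamma_\lambda$ vanishes both at $\theta$ and at $(-\theta_1,\theta_2,\ldots,\theta_d)$, so it is not injective.

\medskip\noindent\emph{The case (E1).}
For analytic models, the insufficiency of $2d$ experiments is due to Sontag \cite{s02}. An LFT example is obtained from a polynomial form of Whitney's immersion with one double point \cite{whitney}. Let $\Th=[-2,2]^d$ and
\[
\gamma(\theta)=(\theta_1^2,\ \theta_1^3-\theta_1,\ \theta_2,\ldots,\theta_d,\ \theta_1\theta_2,\ldots,\theta_1\theta_d)\in\R^{2d}.
\]
With $p_0(s)=\prod_{i=1}^{2d}(s-i)$, define
\[
H(s,\theta)=\frac{\theta_1p_0(s)+\sum_{l=1}^{2d}\gamma_l(\theta)s^{l-1}}{(s+1)^{2d}} .
\]
All parameters occur among the coordinates of the numerator in the basis $p_0,1,s,\ldots,s^{2d-1}$, so the system is regularly identifiable. The equality $\Gamma_\lambda(\theta)=\Gamma_\lambda(\overline\theta)$ means
\[
(\theta_1-\overline\theta_1)\,p_0(\lambda_i)+\sum_{l=1}^{2d}[\gamma_l(\theta)-\gamma_l(\overline\theta)]\,\lambda_i^{l-1}=0,\qquad i=1,\ldots,2d .
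\]
At $\lambda=(1,\ldots,2d)$ it is satisfied by $\theta=(1,0,\ldots,0)$ and $\overline\theta=-\theta$. There the Jacobian with respect to $(\theta,\overline\theta)$ is a Vandermonde matrix times the Jacobian of $\gamma(\theta)-\gamma(\overline\theta)$. After reordering rows and columns, the latter is block diagonal, with one block $\left[\begin{smallmatrix}2&2\\2&-2\end{smallmatrix}\right]$ and $d-1$ blocks $\left[\begin{smallmatrix}1&-1\\1&1\end{smallmatrix}\right]$. It is therefore invertible. By the implicit function theorem, every real $\lambda$ near $(1,\ldots,2d)$ admits two distinct elements of $\Th$ with the same RTIM.

\end{document}
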